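# PrivMirror: Simulating Interactive Private Mechanisms on Sampled Data with the Sequence Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*—A differentially private algorithm is either assembled from generic building blocks or built around a custom mechanism with its own privacy proof. One such custom mechanism is the sequence exponential mechanism (SEM), which was designed for frequent itemset mining and pays nothing for a null answer. We ask how much any further custom mechanism can gain over it.**

**On sampled data, the gain is at most polynomial. Consider any interactive $(O(1),\delta)$-differentially private mechanism that runs on $n$ independently sampled records of $d$ bits. Our algorithm *PrivMirror* reproduces its transcript within total variation distance $\beta+O(\sqrt{n\delta})$ from $O(n^6d^2/(\varepsilon\beta^6))$ records, however many rounds the interaction has. *PrivMirror* reads the data only through one instance of SEM whose scores are weighted counts, so it satisfies pure $\varepsilon$-differential privacy. It is not computationally efficient. A polynomial loss is necessary. For $d$ at least a large constant times $\log(2n/\varepsilon)$, we give a purely private mechanism whose simulation to a small constant distance requires at least a constant times $n^2\sqrt d/\varepsilon$ records. This holds for every sequential and parallel composition of SEM with arbitrary non-interactive, purely private mechanisms.**

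## I. INTRODUCTION

Differential privacy [1] limits how much one record can influence what an analyst sees. In their work on frequent itemset mining, Wang et al. [2] distinguish two ways of achieving it. The first combines the Laplace mechanism (LM) [1] and the exponential mechanism (EM) [3] by sequential and parallel composition [4]. The second invents a new mechanism for the task. The second way is risky: the mechanism in *NoisyCut* [5], for example, turned out not to be private [6].

Wang et al. follow the second way with the *sequence exponential mechanism* (SEM), a relative of the sparse vector technique [7]. SEM repeatedly chooses among candidates scored by their supports, and it consumes no budget when it chooses a dummy. This raises a basic question. Does each new task need another custom mechanism, or can one block of this kind do the work of all the others?

This paper shows that on sampled data, SEM on weighted counts is complete up to polynomial factors. Our algorithm *PrivMirror* takes any interactive $(O(1),\delta)$-private mechanism $M$ on $n$ sampled records of $d$ bits, where $\delta$ is well below $1/n$. It simulates $M$ to any constant accuracy from $O(n^6d^2/\varepsilon)$ records, using one instance of SEM with budget $\varepsilon$. The mechanism $M$ may compute nonlinear statistics, keep hidden state, and answer any number of adaptive requests. In particular, approximate and pure privacy solve the same interactive statistical tasks, up to a polynomial in $n$ and $d$ that does not depend on the number of rounds.

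The main difficulty is that $M$ may leak a tiny amount in each of very many rounds. A simulator cannot pay for every round, and it cannot afford a fixed error per round. *PrivMirror* imagines running $M$ on every possible database of a moderate size $m$, and answers from a robust center of these runs. Its error in a round is then proportional to the disagreement among typical runs, and the privacy of $M$ bounds the total disagreement over all rounds. A constant-accuracy model of the data suffices to find the center, and SEM can maintain such a model from counts. Random spot checks remove the remaining dependence on the number of rounds.

We also show that the loss cannot be made small. When $d$ is at least logarithmic in $n/\varepsilon$, there is a purely private $M$ whose accurate simulation needs on the order of $n^2\sqrt d/\varepsilon$ records or more. This holds even with SEM on arbitrary sensitivity-1 scores, all non-interactive purely private mechanisms, and both composition rules.

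The results have three limits. The upper and lower bounds do not match. *PrivMirror* performs exponential computation. Finally, it simulates $M$ on a random sample of the database, and we make no claim about $M$ on the whole database.

Section II gives background and earlier work. Section III presents *PrivMirror*, and Section IV proves its accuracy. Section V proves the lower bound. Section VI concludes.

## II. BACKGROUND

### A. Differential Privacy

A record is an element of $X=\{0,1\}^d$, such as a transaction over $d$ items. A database is a multiset of records. An *interactive mechanism* holds a database. In each round it receives a request from an *analyst* and returns an answer. The *transcript* lists all requests and answers.

An analyst stops after some finite number of rounds, and may be taken to be deterministic by fixing its coins. Message spaces are countable. For the building blocks with continuous outputs in Section V, read densities for probabilities.

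*Definition 1: (Differential Privacy).* A mechanism is $(\varepsilon,\delta)$-private if, for every analyst and any two neighboring databases, the transcript laws $Q,Q'$ satisfy $Q(E)\le e^\varepsilon Q'(E)+\delta$ for all events $E$. If $\delta=0$, it is $\varepsilon$-private, or *purely* private.

Neighbors differ by adding or removing one record. The exception is the target mechanism $M$, which takes exactly $n$ records and for which neighbors differ by replacing one. This covers the other convention, since $(\varepsilon,\delta)$-privacy for addition and removal implies $(2\varepsilon,(1+e^\varepsilon)\delta)$-privacy for replacement.

We write TV for total variation distance and KL for relative entropy. The Hellinger distance $h$ is the metric given by
$$h^2(p,q)=\tfrac12\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2=1-\sum_y\sqrt{p(y)q(y)}.$$

Besides the maximal inequalities of Kolmogorov and Hoeffding, we use two standard facts [8].

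- *Hoeffding's lemma:* $\ln \mathbb E e^{Y}\le \mathbb EY+1/8$ if $Y\in[0,1]$.
- *Efron–Stein inequality:* if $f$ is a function of independent variables and $f_i$ does not depend on the $i$-th one, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

### B. The Sequence Exponential Mechanism

SEM has parameters $\varepsilon_{init}$, $\lambda$ and $\Omega$. It first draws a secret threshold $\tilde\tau$ from the centered Laplace distribution with scale $1/\varepsilon_{init}$. A *call* supplies finitely many candidates $a$ with scores $s_a(D)$. SEM returns $a$ with probability proportional to $e^{\lambda s_a(D)}$, and the dummy $\perp$ with probability proportional to $e^{\lambda\tilde\tau}$. An answer other than $\perp$ is a *hit*. After $\Omega$ hits, SEM returns only $\perp$.

A *counting score* has the form $\sum_{z\in D}\phi(z)-o$, where the function $\phi:X\to[0,1]$ and the offset $o$ are public. Itemset supports are examples. Wang et al. prove the next lemma for supports, and we repeat their argument for counting scores.

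*Lemma 1 (Privacy of SEM [2]):* With counting scores, SEM is $(\varepsilon_{init}+\Omega\lambda)$-private.

*Proof:* Let $D'$ be $D$ plus one record, so each score rises by an amount in $[0,1]$. Passing from $(D,\tilde\tau)$ to $(D',\tilde\tau+1)$ does not lower the probability of $\perp$, and lowers that of any hit by a factor of at most $e^\lambda$. The same holds when passing from $(D',\tilde\tau)$ to $(D,\tilde\tau)$. Multiply over the calls and integrate over $\tilde\tau$, whose density changes by a factor of at most $e^{\varepsilon_{init}}$ under a unit shift. ■

### C. Simulation by Building Blocks

**Objectives.** For a distribution $P$ on $X$, let $M_P$ draw $n$ independent records from $P$ and run $M$ on them. We seek an algorithm whose transcript is close to that of $M_P$ against every analyst. It then inherits every guarantee that $M$ gives about $P$, such as the accuracy of reported frequent itemsets.

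**Earlier solutions.** Kasiviswanathan et al. [9] show that on sampled data, the local model of privacy is polynomially equivalent to statistical queries. Our theorem gives a counterpart for the central model. EM can express any non-interactive, purely private mechanism if log-probabilities are used as scores [3]. These scores are not counts, and in an interaction EM pays in every round. Private multiplicative weights [10] uses the sparse vector technique to answer adaptive counting queries, at a cost logarithmic in their number. We borrow its design of a public model that is repaired when found wrong.

**State of the art.** Bun et al. [11] relate approximate privacy to replicability and perfect generalization for non-interactive statistical tasks. A one-round conversion to pure privacy can be derived from their reductions, and we do not claim that consequence as new. Lin et al. [12] purify a mechanism by post-processing its complete output. Neither approach supplies answers online, and online tasks can be much harder than offline ones [13].

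Steinke [14] asks whether noise addition can replace EM for selection, and Leeman and Manurangsi [15] nearly achieve this with Gaussian noise. Closest to our question, Asi et al. [16] propose the sparse vector technique on additive queries as a programming interface, and show that it solves selection and several other tasks. They identify the relative power of such primitives as an important question. Our upper bound applies to their interface.

**Other related work.** Our choice of center follows the center of attention of Nissim et al. [17]. Feldman and Ghazi [18] compare queries on tuples of records with queries on single records. Lemma 4 is a Hellinger form of the implication from privacy to perfect generalization [11]. Lemma 5 is a discrete form of known estimates for Hellinger processes [19]. In Section V, charging only for hits is in the spirit of target charging [20]. The hard mechanism draws on square-root composition for randomized response [21] and on individual privacy filters [22].

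TABLE I: Main notation

| Notation | Meaning |
|---|---|
| $M,\ n,\ (\varepsilon_0,\delta)$ | the target mechanism, its input size and its privacy |
| $D,\ N,\ \varepsilon$ | the simulator's database, its size and the budget |
| $S,\ \mathcal S=X^m$ | a panel of $m$ records, and the set of all panels |
| $\pi$ | the public model of the data distribution $P$ |
| $q_S,\ q^*,\ \hat q$ | next-answer laws of $M_S$, $M_P$ and *PrivMirror* |
| $L(S),\ \rho$ | the loss of a panel, and the risk of a round |

## III. PRIVMIRROR FRAMEWORK

Let $M$ be $(\varepsilon_0,\delta)$-private, and fix $\beta,\varepsilon\in(0,1]$. Set
$$\kappa=e^{\varepsilon_0},\quad m=\left\lceil \frac{10^5\kappa^2n^2}{\beta^2}\right\rceil,\quad \alpha=\frac1{16m},\quad \Omega=23md,\quad \gamma=\frac{\beta^2}{72\,\Omega}.$$
The size $N$ is a public parameter. Unless stated otherwise, $P$ in Sections III and IV is the empirical distribution of $D$.

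### A. Choosing an Answer

A *panel* is a tuple $S\in\mathcal S=X^m$. The mechanism $M_S$ samples $n$ of the $m$ positions without replacement and runs $M$ on those records.

Given the transcript so far and the current request, let $q_S$ be the conditional law of the next answer of $M_S$, and let $q^*$ be that of $M_P$. After a history of probability zero, fix the law arbitrarily. Every $q_S$ is determined by public information. The law $q^*$ is the one we want to imitate.

A *ball* is a set $B(S,r)=\{S':h(q_S,q_{S'})\le r\}$. Each round has at most $|\mathcal S|^2$ distinct balls. *PrivMirror* keeps a public distribution $\pi$ on $X$. Choose $(S,r)$ with the least $r$ such that $\pi^m(B(S,r))\ge1/2$, breaking ties by a fixed rule, and define $\mathrm{Center}(\pi)=q_S$.

We call $\pi$ *accurate* for the round if $|P^m(B)-\pi^m(B)|\le1/4$ for every ball $B$.

*Lemma 2 (Quality of the center):* Suppose that $\pi$ is accurate and that the set $G=\{S:h(q_S,q^*)\le r\}$ has $P^m(G)\ge4/5$. Then $h(\mathrm{Center}(\pi),q^*)\le3r$.

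*Proof:* A ball of radius $2r$ around a member of $G$ contains $G$, so its $\pi^m$-mass exceeds $1/2$. Hence the chosen ball has radius at most $2r$. Its $P^m$-mass is at least $1/4$, so it meets $G$. The triangle inequality gives the claim. ■

### B. Repairing the Model with Counts

Accuracy concerns $m$-tuples of records, whereas a count looks at one record at a time. We connect the two as follows.

Let $B$ be a ball or the complement of a ball. For $v\in X^i$ with $0\le i\le m$, put
$$V(v)=\mathbb E_{Z\sim\pi^{m-i}}\exp\big(\mathbf 1_B(v,Z)\big)\in[1,e].$$
Each pair $(B,v)$ with $i<m$ defines a *candidate*
$$\pi'(z)=\pi(z)\,V(v,z)/V(v).$$
This is a probability distribution, and there are at most $2|\mathcal S|^3$ candidates. The *gain* of $\pi'$ is
$$\mathbb E_{z\sim P}\ln\frac{V(v,z)}{V(v)}=\mathrm{KL}(P\|\pi)-\mathrm{KL}(P\|\pi').$$
We give $\pi'$ the score
$$\sum_{z\in D}\ln V(v,z)-N\big(\ln V(v)+\alpha\big).\tag{1}$$
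This is a counting score. When $|D|=N$, it equals $N(\text{gain}-\alpha)$.

*Lemma 3 (Existence of a repair):* If $\pi$ is not accurate, some candidate has gain at least $2\alpha$.

*Proof:* Some ball or complement $B$ has $P^m(B)-\pi^m(B)>1/4$. For $S\sim P^m$, telescoping and Hoeffding's lemma give
$$\sum_{i=1}^m\mathbb E\ln\frac{V(S_1,\dots,S_i)}{V(S_1,\dots,S_{i-1})}=P^m(B)-\ln\mathbb E_{\pi^m}e^{\mathbf 1_B}>\frac18 .$$
One term therefore exceeds $1/(8m)=2\alpha$. Each term is an average of gains of candidates. ■

### C. Spot Checks and Complete Algorithm

If we called SEM in every round, its rare errors would accumulate over a long interaction. *PrivMirror* therefore checks the model at random, with probability proportional to the harm that the round could do. It measures this harm only against panels that have so far agreed well with its own answers. Algorithm 1 gives the details.

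**Algorithm 1:** *PrivMirror*

1. Start SEM with $\varepsilon_{init}=\varepsilon/2$, $\lambda=\varepsilon/(2\Omega)$ and hit limit $\Omega$.
2. Let $\pi$ be uniform on $X$, and set $L(S)=0$ for all $S\in\mathcal S$.
3. For each request of the analyst:
   - (a) Compute all $q_S$, and set $\hat q=\mathrm{Center}(\pi)$.
   - (b) Set $\rho=\max\{h^2(\hat q,q_S):L(S)\le1\}$, or $\rho=0$ if no panel qualifies.
   - (c) With probability $\min(1,\rho/\gamma)$, perform a *check*. That is, call SEM on the candidates of $\pi$ with scores (1), replace $\pi$ by the returned candidate, and repeat until SEM returns $\perp$. Then reset $\hat q=\mathrm{Center}(\pi)$.
   - (d) Add $h^2(\hat q,q_S)$ to every $L(S)$.
   - (e) Return an answer drawn from $\hat q$.

*Theorem 1 (Completeness of SEM):* Let $M$ be an interactive $(\varepsilon_0,\delta)$-private mechanism on $n$ records from $\{0,1\}^d$. *PrivMirror* accesses its database only through one instance of SEM with counting scores, and it is $\varepsilon$-private. Moreover, there is an absolute constant $c_1\ge1$ for which the following holds. Suppose that
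$$|D|=N\ge c_1m^3d^2/\varepsilon,$$
and let $P$ be the empirical distribution of $D$. Then, for every analyst and any number of rounds, the transcripts of *PrivMirror* on $D$ and of $M_P$ are within total variation distance $\beta+162\sqrt{n\delta}$.

For constant $\varepsilon_0$, the required size is $O(n^6d^2/(\varepsilon\beta^6))$. Privacy follows from Lemma 1 for databases of every size. Section IV proves accuracy.

*Corollary 1 (Sampled data):* Let $N$ be as above, and let $D$ consist of $N$ independent draws from any distribution $P$ on $X$. For every analyst, the transcripts of *PrivMirror* and $M_P$ are within distance $2\beta+162\sqrt{n\delta}$.

*Proof:* Apply Theorem 1 to each $D$ and average. Except with probability $n^2/N\le\beta$, the $n$ draws from $D$ use distinct positions, in which case they are independent draws from $P$. ■

## IV. ACCURACY OF PRIVMIRROR

Fix $D$ and the analyst. We show that typical panels agree with $M_P$ on whole transcripts, split this agreement over the rounds, and then control the errors of SEM.

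### A. Typical Panels

Let $Q_S$ and $Q_P$ be the transcript laws of $M_S$ and $M_P$. For $S\sim P^m$ we have $\mathbb EQ_S=Q_P$. The next lemma is the only place where the privacy of $M$ is used.

*Lemma 4:* $\mathbb E_{S\sim P^m}\,h^2(Q_S,Q_P)\le2n\delta+2\kappa^2n^2/m$.

*Proof:* Since $\sqrt{Q_P(y)}\ge\mathbb E\sqrt{Q_S(y)}$,
$$\mathbb E\,h^2(Q_S,Q_P)\le1-\sum_y\Big(\mathbb E\sqrt{Q_S(y)}\Big)^2=\sum_y\operatorname{Var}\sqrt{Q_S(y)}.$$

Fix a position $i$, and let $p=n/m$. Write $Q_S=(1-p)Q^0+pQ^1$, where $Q^1$ is conditioned on sampling position $i$ and $Q^0$ on not sampling it. The law $Q^0$ does not depend on $S_i$.

Replacing $i$ by a uniformly chosen unused position couples the two samples so that they differ in at most one record. Hence $b=(Q^1-\kappa Q^0)_+$ has total mass at most $\delta$. The remainder $a=Q^1-Q^0-b$ satisfies $-Q^0\le a\le\kappa Q^0$. Since $Q_S=Q^0+pa+pb$, pointwise
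$$\big(\sqrt{Q_S}-\sqrt{Q^0}\big)^2\le2pb+2\big(\sqrt{Q^0+pa}-\sqrt{Q^0}\big)^2\le2pb+2p^2\kappa^2Q^0.$$
Summing over $y$ and $i$, the Efron–Stein inequality gives the bound $m(2p\delta+2p^2\kappa^2)$. ■

### B. Transcripts and Rounds

*Lemma 5:* Let $R$ and $R'$ be laws of a finite sequence of moves, with conditional laws $p_t$ and $p'_t$ for move $t$ given the earlier moves. Put $h_t=h(p_t,p'_t)$ and $A=\sum_th_t^2$. Then

(a) $\mathbb E_R\min(1,A)\le6h^2(R,R')$;

(b) $\mathrm{TV}(R,R')^2\le12\,\mathbb E_R\min(1,A)$.

*Proof:* (a) Let $G$ be the law with conditionals $\sqrt{p_tp'_t}/(1-h_t^2)$, chosen arbitrarily when $h_t=1$. Then $\sqrt{RR'}=G\prod_t(1-h_t^2)$ pointwise, so
$$h^2(R,R')=\mathbb E_G\Big[1-\prod_t(1-h_t^2)\Big]\ge\mathbb E_G[1-e^{-A}]\ge\tfrac12\mathbb E_G\min(1,A).$$
Also $R\le2\sqrt{RR'}+(\sqrt R-\sqrt{R'})^2\le2G+(\sqrt R-\sqrt{R'})^2$. Multiplying by $\min(1,A)$ and summing gives (a).

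(b) Work under $R$. Let $U_t=\sqrt{p'_t/p_t}$, evaluated at move $t$, and let $Z_t=U_1\cdots U_t$. Given the past, $\mathbb E(1-U_t)=h_t^2$ and $\mathbb E(1-U_t)^2\le2h_t^2$. Put $F(z)=(1-z)_+^2$. For $z\le1$,
$$\mathbb EF(zU_t)\le\mathbb E\big((1-z)+z(1-U_t)\big)^2\le F(z)+2zh_t^2.$$
For $z>1$, we have $F(zU_t)\le(1-U_t)^2$. In both cases, $F(Z_t)$ has conditional drift at most $2h_t^2$.

Stop just before the first move at which the running sum of the $h_t^2$ would exceed 1. This is a stopping time, because $h_t$ is determined by the earlier moves. As $F\le1$, the final value $Z$ of the unstopped process satisfies
$$\mathbb EF(Z)\le2\,\mathbb E\min(1,A)+\Pr[A>1]\le3\,\mathbb E\min(1,A).$$
Finally, $\mathrm{TV}(R,R')=\mathbb E(1-Z^2)_+\le2\sqrt{\mathbb EF(Z)}$. ■

### C. Errors of SEM

The *ideal run* is Algorithm 1 with one change: step (e) draws from $q^*$ instead of $\hat q$. Its transcript has law exactly $Q_P$. All probabilities in the rest of this section refer to the ideal run, and a subscript $t$ indicates the round.

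A call is *wrong* if it returns a candidate of gain less than $\alpha/2$, or returns $\perp$ although some candidate has gain at least $2\alpha$. A round is *missed* if $\pi$ is not accurate for it and no check is made. Let $W$ be the sum of $\rho_t$ over the missed rounds that precede every wrong call.

*Lemma 6:* $\mathbb EW\le\gamma\Omega$. If $c_1$ is large enough, a wrong call occurs with probability at most $\beta^2/36$.

*Proof:* Initially $\mathrm{KL}(P\|\pi)\le d\ln2$. Before the first wrong call, each hit lowers this by at least $\alpha/2$. So there are at most $32md\ln2<\Omega$ such hits, and SEM has not reached its limit.

Consider the rounds that begin with an inaccurate model and no earlier wrong call. By Lemma 3, a check in such a round starts with a correct hit or a wrong call. Thus at most $\Omega$ of these rounds are checked, and the sum of $\min(1,\rho_t/\gamma)$ over them has expectation at most $\Omega$. An unchecked round has $\rho_t<\gamma$. Therefore $\mathbb EW\le\gamma\Omega$.

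Next we count calls. In a round without a hit, $\hat q$ is unchanged by step (c), so some panel with $L(S)\le1$ has its loss increased by $\rho_t$. Since $h^2\le1$, each panel receives at most 2 in this way. At most $\Omega$ rounds contain a hit, so
$$\sum_t\rho_t\le2|\mathcal S|+\Omega.$$
For every value of $\tilde\tau$, the expected number of calls is therefore at most $J=\Omega+(2|\mathcal S|+\Omega)/\gamma$. This does not depend on the number of rounds.

Let $\zeta=e^{-\lambda N\alpha/4}$. We have $|\tilde\tau|\le N\alpha/4$ except with probability at most $\zeta$. Given such a threshold, a candidate of gain less than $\alpha/2$ has score below $-N\alpha/2$, and is returned with probability at most $\zeta$. A candidate of gain at least $2\alpha$ has score at least $N\alpha$, and its presence bounds the probability of $\perp$ by $\zeta$. Hence a first wrong call occurs with probability at most
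$$\big(1+J(2|\mathcal S|^3+1)\big)\zeta=\exp\Big(O(md)-\frac{\varepsilon N}{2944\,m^2d}\Big).$$
Since $36/\beta^2\le m$, this is at most $\beta^2/36$ for large $c_1$. ■

### D. Proof of Theorem 1

Along the ideal run, define
$$A=\sum_th^2(\hat q_t,q^*_t),\qquad A_S=\sum_th^2(q_{S,t},q^*_t),\qquad u=\mathbb E_{S\sim P^m}\min(1,A_S),$$
where $\hat q_t$ is the value after step (c). By Lemmas 5(a) and 4,
$$\mathbb Eu\le12n\delta+12\kappa^2n^2/m.\tag{2}$$

We claim that every run without a wrong call satisfies
$$\min(1,A)\le182u+2W.\tag{3}$$
We may assume $182u+W\le1$, since otherwise (3) is trivial. Put
$$\sigma_t^2=\mathbb E_{S\sim P^m}\big[\mathbf 1\{A_S\le1\}\,h^2(q_{S,t},q_t^*)\big].$$
Then $\sum_t\sigma_t^2\le u$. The panels with $A_S>1$ have mass at most $u\le1/10$. By Markov's inequality, the panels with $h^2(q_{S,t},q^*_t)\le10\sigma_t^2$ have mass at least $4/5$.

Choose a panel $S^\circ$ with $A_{S^\circ}\le u$, and write $a_t=h^2(q_{S^\circ,t},q^*_t)$. There are two kinds of rounds.

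- *Round $t$ is not missed.* The final model of the round is accurate, either because it started so and was not checked, or by Lemma 3 because the check ended with a correct $\perp$. Lemma 2 gives $h^2(\hat q_t,q_t^*)\le90\sigma_t^2$. So $L(S^\circ)$ grows by at most $180\sigma_t^2+2a_t$.
- *Round $t$ is missed.* If $L(S^\circ)\le1$ at its start, then $L(S^\circ)$ grows by at most $\rho_t$, and $h^2(\hat q_t,q_t^*)\le2\rho_t+2a_t$.

By induction, $L(S^\circ)\le182u+W\le1$ throughout. Summing over the rounds gives $A\le92u+2W$, which proves (3).

Combining (2), (3) and Lemma 6,
$$\mathbb E\min(1,A)\le2184\,n\delta+\frac{2184\,\kappa^2n^2}{m}+2\gamma\Omega+\frac{\beta^2}{36}\le2184\,n\delta+\frac{\beta^2}{12}.$$

Now fix $\tilde\tau$, and regard each run as a sequence of moves: check coins, SEM outputs and answers. The real and ideal runs have the same conditional laws for all moves except the answers, where they use $\hat q_t$ and $q^*_t$. Apply Lemma 5(b) with the ideal run as $R$, and average over $\tilde\tau$ using Jensen's inequality. The two transcripts are within distance
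$$\sqrt{\beta^2+26208\,n\delta}\le\beta+162\sqrt{n\delta}.\qquad ■$$

The form of SEM was used only for privacy and in the last paragraph of the proof of Lemma 6. One can instead scan the candidates with $\Omega$ successive instances of the standard AboveThreshold algorithm, each with budget $\varepsilon/\Omega$. A wrong call then requires one of its Laplace variables, of scale at most $4\Omega/\varepsilon$, to exceed $N\alpha/4$ in absolute value. The same union bound applies with a larger $c_1$, so Theorem 1 also holds for the interface of [16].

## V. LIMITS OF BUILDING BLOCKS

Composition adds up privacy losses without regard to their signs. A custom mechanism can let the losses of different rounds cancel. This section turns that difference into a lower bound.

### A. Composed Algorithms

*Definition 2: (Block).* An $(\varepsilon',\Omega)$-*block* is an interactive $\varepsilon'$-private mechanism with two properties. It gives at most $\Omega$ hits, that is, answers other than $\perp$. After any history, the conditional probability of each hit changes by a factor of at most $e^{2\varepsilon'/\Omega}$ between neighbors.

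Every $\varepsilon'$-private mechanism with at most one hit is an $(\varepsilon',1)$-block, because a conditional probability is a ratio of two transcript probabilities. This covers LM, EM, all other non-interactive purely private mechanisms, and AboveThreshold. SEM is covered too.

*Lemma 7:* Suppose that SEM is used with arbitrary scores of sensitivity 1 and is $\varepsilon'$-private, where $\varepsilon'\ge\Omega\lambda$. Then it is an $(\varepsilon',\Omega)$-block.

*Proof:* Fix a history with fewer than $\Omega$ hits. Let $H_j(D)=\sum_ae^{\lambda s_a(D)}$ for its $j$-th call, and let $f$ be the prior density of $\tilde\tau$. The log posterior density of $\tilde\tau$ has derivative
$$g_D(\tau)=(\ln f)'(\tau)+\lambda\cdot\#\{\perp\text{ answers}\}-\lambda\sum_j\frac{e^{\lambda\tau}}{H_j(D)+e^{\lambda\tau}}.$$
For a neighbor $D'$, we have $H_j(D')\le e^\lambda H_j(D)$. Since $f$ is log-concave, $g_{D'}(\tau+1)\le g_D(\tau)$ almost everywhere. So the posterior of $\tilde\tau-1$ under $D'$ is stochastically smaller than that of $\tilde\tau$ under $D$.

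In the next call, the probability $p_D(a\mid\tau)$ of a hit $a$ decreases in $\tau$, and $p_{D'}(a\mid\tau+1)\ge e^{-2\lambda}p_D(a\mid\tau)$. Averaging over the posteriors gives $p_{D'}(a)\ge e^{-2\lambda}p_D(a)$. The reverse bound follows by symmetry. ■

*Definition 3: (Composed Algorithm).* An $\varepsilon$-*composed algorithm* accesses its database only through blocks. It opens them adaptively and interleaves their calls freely, with finitely many calls per round. Block $i$ is an $(\varepsilon_i,\Omega_i)$-block, run on the records that lie in a set $U_i\subseteq X$ chosen when it is opened. In every execution, $\sum_{i:z\in U_i}\varepsilon_i\le\varepsilon$ for every $z\in X$.

This includes sequential composition, parallel composition and *PrivMirror* itself. The likelihood of everything that the algorithm sees is a product over the blocks. It therefore changes by a factor of at most $e^\varepsilon$ between neighbors.

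When block $i$ gives a hit, we *charge* $2\varepsilon_i/\Omega_i$ to each $z\in U_i$, whether or not $z$ is in the database. The total charge to any $z$ is at most $2\varepsilon$.

*Lemma 8:* Run one round of a composed algorithm, from the same history and request, on two sets of records $D$ and $D'$. Let $C_D(z)$ be the expected charge to $z$ in this round on $D$. The laws of the two answers are within total variation distance
$$\sum_{z\in D\triangle D'}\big(C_D(z)+C_{D'}(z)\big).$$

*Proof:* Couple the two runs call by call until they disagree. Consider a call with outcome laws $p$ and $p'$, where a hit would charge a total of $\Delta$ to $D\triangle D'$. For each hit $a$,
$$|p(a)-p'(a)|\le(1-e^{-\Delta})\max\big(p(a),p'(a)\big)\le\Delta\big(p(a)+p'(a)\big).$$
Also $\mathrm{TV}(p,p')\le\sum_{a\ne\perp}|p(a)-p'(a)|$. Summing the probabilities of a first disagreement over the calls proves the claim. ■

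*Theorem 2 (A polynomial loss is necessary):* There are absolute constants $\beta_0,c_2,c_3>0$ for which the following holds. Let $n\ge1$, $\varepsilon\in(0,1]$ and $d\ge c_2\log(2n/\varepsilon)$. There is an interactive, purely 1-private mechanism $M$ on $n$ records from $\{0,1\}^d$ with the following property. Suppose that for every $P$ and every analyst, an $\varepsilon$-composed algorithm on $N$ independent draws from $P$ has a transcript within distance $\beta_0$ of that of $M_P$. Then
$$N\ge c_3\,n^2\sqrt d/\varepsilon.$$

For the proof, set
$$k=n^2d,\qquad\eta=\frac1{16\sqrt k},\qquad\theta=\frac1{10n}.$$
We may assume $N\le n^2\sqrt d/\varepsilon$. For large $c_2$, this gives $kN\le2^{d/5}$. The notation $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

### B. A Mechanism Whose Losses Cancel

In round $t\le k$, the analyst submits a function $\phi_t:X\to\{\pm1\}$ and receives a sign $y_t$. A value $z\in X$ is *active* in round $t$ if, for all $t'<t$,
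$$\Big|\sum_{s\le t'}y_s\phi_s(z)\Big|<4\sqrt k\quad\text{and}\quad\Big|\sum_{s\le t'}\phi_s(v)\phi_s(v')\Big|<3nd\ \text{ for all }v\ne v'\text{ in }X.$$
Activity depends only on the earlier transcript.

Let $f_t(z)=\phi_t(z)$ if $z$ is active, and $f_t(z)=0$ otherwise. Let $f_t(D)$ be the sum of $f_t$ over the distinct records of $D$. The mechanism $M$ returns a random sign with mean $\eta f_t(D)$. This is well defined, since $\eta n\le1/2$. After round $k$, it returns fair signs.

*Lemma 9:* $M$ is purely 1-private.

*Proof:* Fix a transcript, a set $D$ of fewer than $n$ records, and $z\notin D$. The rounds in which a value is active form an initial segment. Hence
$$\Big|\sum_ty_tf_t(z)\Big|\le5\sqrt k,\qquad\Big|\sum_tf_t(v)f_t(v')\Big|\le3nd=\frac{3k}{n}\quad(v\ne v').$$
In particular, $\sum_tf_t(D')^2\le4nk$ for every set $D'$ of at most $n$ records.

Put $a_t=\eta y_tf_t(D)$ and $e_t=\eta y_tf_t(z)$. By the mean value theorem, adding $z$ changes the log-likelihood by
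$$\sum_t\frac{e_t}{1+\xi_t}=\sum_te_t-\sum_te_t\xi_t+\sum_t\frac{e_t\xi_t^2}{1+\xi_t},$$
where $\xi_t$ lies between $a_t$ and $a_t+e_t$, so that $|\xi_t|\le1/2$. In absolute value:

- the first sum is at most $5\eta\sqrt k$;
- the second is at most $|\sum_te_ta_t|+\sum_te_t^2\le4\eta^2k$;
- the third is at most $2\eta\cdot8\eta^2nk\le8\eta^2k$.

The total is at most $5/16+12/256<1/2$. Replacing a record removes at most one distinct value and adds at most one, which proves the lemma. ■

### C. Hard Instances

Choose independent uniform functions $\psi_1,\dots,\psi_k:X\to\{\pm1\}$ and independent fair signs $b_1,\dots,b_k$. Let
$$w_t(z)=\prod_{s\le t}\big(1+\theta\psi_s(z)\big).$$
The distribution $P$ is proportional to $w_k$, and the analyst submits $\phi_t=b_t\psi_t$. We measure success by $T=\sum_tb_ty_t$. Let $\bar T$ be $T$ clipped to $[-320\sqrt k,\,320\sqrt k]$.

It is easier to work in a *planted experiment*. First draw the database $x$ as a uniform tuple of distinct records. Then draw all values $\psi_t(z)$ independently, with mean $\theta$ if $z\in x$ and mean 0 otherwise.

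*Lemma 10:* For databases of size $\ell\le2^{d/5}$, the two experiments give laws of $(\psi,x)$ at distance $o(1)$.

*Proof:* Let $Z=2^{-d}\sum_zw_k(z)$. Relative to the uniform law, the original experiment has density $Z^{-\ell}\prod_jw_k(x_j)$. On tuples of distinct records, the planted one has density at least $\prod_jw_k(x_j)$. So the distance is at most $\mathbb E(1-Z^\ell)_+$ plus the probability of a repeated record in the original experiment.

For uniform $\psi$, we have $\mathbb Ew_k(z)=1$ and $\mathbb Ew_k(z)^2\le e^{\theta^2k}=e^{d/100}$. Thus $\operatorname{Var}Z\le\omega$, where $\omega=2^{-d}e^{d/100}$. The first term is at most $\ell\sqrt\omega$. The second is at most $\Pr[Z<1/2]+4\ell^2\omega$. Both are $o(1)$. ■

*Lemma 11:* In the planted experiment with $n$ records, $M$ achieves $\mathbb E\bar T\ge\sqrt k/640$.

*Proof:* Fix $x$. Each pair sum in the definition of activity has independent terms, and its mean lies in $[0,d/100]$. By Hoeffding's maximal inequality, it deviates by $2nd$ at some time with probability at most $2e^{-2d}$. A union bound shows that all pair conditions hold throughout with probability $1-o(1)$.

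For $z\in x$, the increment $y_t\phi_t(z)$ has conditional mean between 0 and $\eta(1+n\theta^2)\le2\eta$. The total drift is at most $\sqrt k/8$. By Kolmogorov's inequality, the martingale part reaches $3\sqrt k$ in absolute value with probability at most $1/9$. So $z$ stays active with probability at least $1/2$.

The conditional mean of $b_ty_t$ is $\eta\theta$ times the number of active records. Hence $\mathbb ET\ge k\eta\theta n/2=\sqrt k/320$. The total drift of $T$ is at most $\sqrt k/160$, so $\mathbb ET^2\le2k$. The claim follows from $\bar T\ge T-T^2/(1280\sqrt k)$. ■

### D. The Cost for Composed Algorithms

*Lemma 12:* In the planted experiment with $N$ records, every $\varepsilon$-composed algorithm has $\mathbb E\bar T\le300\,\varepsilon\theta N+o(1)$.

*Proof:* Let $\mathcal H_t$ consist of $(\psi_s,b_s)_{s<t}$ and everything that the algorithm has seen or generated before round $t$. Put $\mu_t=\mathbb E[b_ty_t\mid\mathcal H_t]$. The signs $b_ty_t$ can be coupled with independent fair signs so that the $t$-th pair differs with probability $\mathbb E|\mu_t|/2$. Clipping is odd and 1-Lipschitz, so
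$$\mathbb E\bar T\le\sum_t\mathbb E|\mu_t|.\tag{4}$$

*Step 1: the posterior is spread out.* Call $\mathcal H_t$ *regular* if
$$\max_zw_{t-1}(z)\le2^{d/2}\quad\text{and}\quad\sum_zw_{t-1}(z)\ge\tfrac34\,2^d.$$
Given $x$, every $z$ has $\mathbb Ew_{t-1}(z)^4\le\cosh(5\theta)^k\le e^{d/8}$. Apply Markov's inequality and a union bound to the first condition. For the second, apply Chebyshev's inequality to the sum over $z\notin x$. This shows that $\mathcal H_t$ is irregular with probability $O(2^{-d/2})$, so irregular histories contribute $o(1)$ to (4).

Fix a regular $\mathcal H_t$, and let $\nu$ be the conditional law of $x$. On tuples of distinct records, $\nu(x)$ is proportional to $\prod_jw_{t-1}(x_j)$ times the likelihood of the block outputs. Replacing one record changes that likelihood by a factor of at most $e^2$. Excluding $N-1$ values leaves total weight at least $2^{d-1}$. Therefore the conditional law $\nu_j$ of $x_j$, given any values of the other records, satisfies
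$$\nu_j(z)\le15\cdot2^{-d}w_{t-1}(z)\le15\cdot2^{-d/2}.\tag{5}$$

*Step 2: flipping $b_t$ moves few records.* For $0\le j\le N$, let $\Lambda_j$ be the law of $(\phi,x)$ whose density, relative to uniform $\phi$, is
$$\nu(x)\prod_{i\le j}\big(1-\theta\phi(x_i)\big)\prod_{i>j}\big(1+\theta\phi(x_i)\big).$$Then $\Lambda_0$ and $\Lambda_N$ are the laws of $(\phi_t,x)$ given $b_t=1$ and $b_t=-1$, respectively.

A *forward move* at $j$ does the following with probability $4\theta/(1+\theta)$: it draws $z\sim\nu_j$, and replaces $x_j$ by $z$ if $\phi(x_j)=1$ and $\phi(z)=-1$. A *backward move* is the same with the two signs exchanged.

Define a law $\Gamma_j$ on $(\phi,x^{(0)},\dots,x^{(N)})$ as follows. Draw $(\phi,x^{(j)})$ from $\Lambda_j$. Generate the later states by forward moves at $j+1,\dots,N$, and the earlier states by backward moves at $j,\dots,1$.

The laws $\Gamma_{j-1}$ and $\Gamma_j$ differ only in how they generate $(\phi,x^{(j-1)},x^{(j)})$. Fix $\phi$ and the records other than the $j$-th, omit their common factor in the densities, and put $\bar\phi=\sum_z\nu_j(z)\phi(z)$. The pair of $j$-th records then has these masses:

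| Pair | Under $\Gamma_{j-1}$ | Under $\Gamma_j$ |
|---|---|---|
| $(v,z)$ with $\phi(v)=1,\ \phi(z)=-1$ | $4\theta\,\nu_j(v)\nu_j(z)$ | $4\theta\,\nu_j(v)\nu_j(z)$ |
| $(v,v)$ with $\phi(v)=1$ | $(1-\theta+2\theta\bar\phi)\nu_j(v)$ | $(1-\theta)\nu_j(v)$ |
| $(v,v)$ with $\phi(v)=-1$ | $(1-\theta)\nu_j(v)$ | $(1-\theta-2\theta\bar\phi)\nu_j(v)$ |

The omitted factor is a probability law under which, given the other records, $\phi$ is uniform on the support of $\nu_j$. Under this law, (5) gives $\mathbb E\bar\phi^2\le15\cdot2^{-d/2}$. Thus $\mathrm{TV}(\Gamma_{j-1},\Gamma_j)\le\theta\,\mathbb E|\bar\phi|\le2^{-d/4}$, and
$$\mathrm{TV}(\Gamma_0,\Gamma_N)\le N2^{-d/4}.$$

*Step 3: advantage requires charges.* Given $\mathcal H_t$, the law of $y_t$ depends only on $(\phi_t,x)$. Write $\mathcal D=x^{(0)}\triangle x^{(N)}$. Apply Lemma 8 under the common part $\min(\Gamma_0,\Gamma_N)$, with request $\phi$, to get
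$$|\mu_t|\le N2^{-d/4}+\mathbb E_{\Gamma_0}\sum_{z\in\mathcal D}C_{x^{(0)}}(z)+\mathbb E_{\Gamma_N}\sum_{z\in\mathcal D}C_{x^{(N)}}(z).$$

Under $\Gamma_0$, condition on $(\phi,x^{(0)})$. Each record of $x^{(0)}$ is removed with probability at most $4\theta$. By (5), each other value $z$ is inserted with probability at most $60\theta N2^{-d}w_{t-1}(z)$. The same bounds hold under $\Gamma_N$, given $(\phi,x^{(N)})$.

Let $C_t(z)$ be the actual charge to $z$ in round $t$. Since $b_t$ is a fair sign,
$$|\mu_t|\le N2^{-d/4}+\mathbb E\Big[8\theta\sum_{z\in x}C_t(z)+120\,\theta N2^{-d}\sum_{z\notin x}w_{t-1}(z)C_t(z)\ \Big|\ \mathcal H_t\Big].\tag{6}$$

*Step 4: summing over rounds.* We always have $\sum_tC_t(z)\le2\varepsilon$. Fix $x$ and $z\notin x$. Given everything up to the end of round $t$, the mean of $w_k(z)$ is $w_t(z)$, which is at least $0.9\,w_{t-1}(z)$. Hence
$$\mathbb E\sum_tw_{t-1}(z)C_t(z)\le\frac1{0.9}\,\mathbb E\Big[w_k(z)\sum_tC_t(z)\Big]\le\frac{2\varepsilon}{0.9}.$$
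Summing (6) over $t$ gives at most $kN2^{-d/4}+(16+267)\varepsilon\theta N$. Together with (4), this proves the lemma. ■

*Proof of Theorem 2:* Take $\beta_0=10^{-6}$. Apply the assumed simulation to each instance $(\psi,b)$ and average. Since $\bar T$ ranges over an interval of length $640\sqrt k$, Lemmas 10–12 give
$$300\,\varepsilon\theta N+o(1)\ge\frac{\sqrt k}{640}-640\sqrt k\,\big(\beta_0+o(1)\big).$$
For large $c_2$, this implies $30\varepsilon N/n\ge\sqrt k/2000$. As $\sqrt k=n\sqrt d$, we obtain $N\ge n^2\sqrt d/(60000\,\varepsilon)$. ■

## VI. CONCLUSION

On sampled data, one instance of SEM on weighted counts can stand in for any interactive mechanism with constant $\varepsilon_0$ and $\delta$ well below $1/n$. It does so under pure privacy, from a number of records that is polynomial in $n$ and $d$ and independent of the number of rounds. A custom mechanism can still save a polynomial factor over all the composed algorithms of Section V, because it can let privacy losses cancel.

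Two questions remain. The first is the true overhead, which for constant accuracy lies between $n^2\sqrt d/\varepsilon$ and $n^6d^2/\varepsilon$. The second is which families of mechanisms admit a computationally efficient simulation.

## REFERENCES

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[2] N. Wang, X. Xiao, Y. Yang, Z. Zhang, Y. Gu, and G. Yu, "PrivSuper: A superset-first approach to frequent itemset mining under differential privacy," in *ICDE*, 2017.

[3] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[4] F. McSherry, "Privacy integrated queries: An extensible platform for privacy-preserving data analysis," in *SIGMOD*, 2009.

[5] J. Lee and C. W. Clifton, "Top-k frequent itemsets via differentially private FP-trees," in *KDD*, 2014.

[6] Y. Chen and A. Machanavajjhala, "On the privacy properties of variants on the sparse vector technique," arXiv:1508.07306, 2015.

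[7] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, "On the complexity of differentially private data release: Efficient algorithms and hardness results," in *STOC*, 2009.

[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[9] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM Journal on Computing*, vol. 40, no. 3, 2011.

[10] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *FOCS*, 2010.

[11] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *STOC*, 2023.

[12] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," preprint, 2025.

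[13] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," in *SODA*, 2017.

[14] T. Steinke, "Open problem: Selection via low-sensitivity queries," DifferentialPrivacy.org, 2025.

[15] E. Leeman and P. Manurangsi, "Nearly-optimal private selection via Gaussian mechanism," arXiv:2511.06871, 2025.

[16] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou, "Complexity of differentially private selection via federated APIs," arXiv:2610.38789, 2026.

[17] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *STOC*, 2007.

[18] V. Feldman and B. Ghazi, "On the power of learning from k-wise queries," in *ITCS*, 2017.

[19] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[20] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," in *NeurIPS*, 2023.

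[21] M. Bun, J. Nelson, and U. Stemmer, "Heavy hitters and the structure of local privacy," in *PODS*, 2018.

[22] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," in *NeurIPS*, 2021.
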